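# The Price of Repair: Approximation Thresholds for Nonlinear QoS Degradation under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

In Quality of Service Degradation (QoSD), integer budgets lengthen edges until $k$ source–target pairs are at distance at least $T$. The Hephaestus framework handles nonlinear edge weights by generating a nearly feasible solution and then repairing it. We determine how well such a repair can be approximated.

Suppose that weights are positive integers, that $x$ units lengthen an edge by between $x$ and $g(x)$, and that pair $i$ falls short of $T$ by at most $D_i$. Put
$$\Gamma=\max_{x\ge1}\frac1x\min\Big\{T,\sum_i\min\{g(x),D_i\}\Big\}.$$
We give a $2\Gamma$-approximation and show that, under the Unique Games Conjecture (UGC), ratio $\Gamma/140$ is NP-hard. When $T$ is large compared with the total slack $S=\sum_iD_i$, the two bounds become $\Gamma$ and $(1-\epsilon)\Gamma$.

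Under UGC, the optimal repair ratio for strictly increasing integer weights therefore tends to exactly $S$ as $T$ grows, and quadratic weights with $k\le T$ pairs have threshold $\Theta(\sqrt{kT})$. We also show that real-valued logarithmic weights with edge-dependent budget caps are UGC-hard within $\Omega(T/\log T)$ for a single pair. The lower bounds hold in undirected graphs too. In particular, they raise the UGC-hardness of undirected Length-Bounded Edge Cut from $\Omega(\sqrt T)$ to the optimal $\Omega(T)$.

## 1 Introduction

Let $G=(V,E)$ be a directed or undirected graph on $n$ nodes. Each edge has a non-decreasing weight function $f_e$, an initial weight $w_e=f_e(0)>0$, and a budget cap $b_e$. Given pairs $(s_1,t_1),\dots,(s_k,t_k)$ and a threshold $T$, the QoSD problem [2] is
$$\min\ \|\mathbf x\|_1\quad\text{subject to}\quad \mathrm{SP}_G(s_i,t_i;\mathbf x)\ge T\ \ \forall i,\qquad x_e\in\{0,\dots,b_e\}\ \ \forall e. \tag{1}$$
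Here $\mathrm{SP}_G(\cdot,\cdot;\mathbf x)$ is the distance under the weights $f_e(x_e)$. We consider feasible instances and write $\mathsf{OPT}$ for the optimum. The *slack* of pair $i$ under $\mathbf x$ is $\max\{0,T-\mathrm{SP}_G(s_i,t_i;\mathbf x)\}$.

Do et al. [1] study (1) with linear, quadratic and logarithmic weight functions. Their system, Hephaestus, generates a vector $\mathbf x^0$ and completes it with a greedy routine called PPS-I. We call the underlying task *repair*: find a feasible $\hat{\mathbf x}\ge\mathbf x^0$ minimizing $\|\hat{\mathbf x}-\mathbf x^0\|_1$. Repair is problem (1) for the functions $f_e(x^0_e+\cdot)$.

The two guarantees stated in [1] for PPS-I raise two questions. The first guarantee is a ratio $O(h\ln n+\ln T)$, where $h=\lceil T/\min_ew_e\rceil$, and it is the same for every weight function. *How does the best ratio depend on the shape of the function?* The second bounds the cost of repair through the total slack. *How much does small slack help?*

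Known hardness results do not answer these questions. They concern edge deletion, where one unit of budget buys unlimited length. They also treat the number of pairs and the path length as separate sources of difficulty. We show that the two effects multiply.

Our contributions are as follows.

- For integer weights that grow at least linearly, we give an algorithm and a matching UGC lower bound for every growth profile, number of pairs and slack vector. The bounds agree up to an absolute constant, and up to $1-\epsilon$ when the total slack is small compared with $T$ (Theorems 1 and 2).
- Under UGC, we deduce the exact limiting repair ratio and the threshold for every integer power law (Corollaries 1 and 2). We also obtain tight hardness for undirected Length-Bounded Edge Cut, which was left open by Lee [5] (Corollary 3).
- Under UGC, real-valued logarithmic weights with edge-dependent caps are within a logarithmic factor of the worst case, even for one pair (Theorem 3).
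- We show that PPS-I can be a factor $\Omega(n)$ from optimal with $T=5$ and slack $2$ (Proposition 1).

## 2 Related Work

**Algorithms.** Nguyen and Thai [2] introduced QoSD and obtained ratio $O(h\ln n+\ln T)$. Each nontrivial path constraint involves fewer than $h$ variables, so the covering algorithm of Koufogiannakis and Young [3] gives ratio $h$ for arbitrary non-decreasing functions. Fulkerson and Harding [7] solved the linear single-pair problem by minimum-cost flow. Baier et al. [6] gave ratio $O(T)$ for single-pair deletion and solved slack one exactly. Repeating the latter step gives a ratio equal to the slack, so the new part of Corollary 1 is the lower bound. Our algorithm combines [7] with knapsack-cover inequalities and the round-or-cut method of Carr et al. [8].

**Hardness.** For deletion with an unrestricted number of pairs, Kuhnle, Crawford and Thai [4] proved hardness $\lfloor T/6\rfloor-1-\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The closest work is that of Lee [5]. Under UGC [9], he proved hardness $k-\epsilon$ for Directed Multicut with $k$ pairs, $\Omega(T)$ for directed Length-Bounded Cut, and $\Omega(\sqrt T)$ for its undirected edge version. He asked whether that version admits better algorithms. A proof of UGC has been announced [13]. We keep UGC as a hypothesis, and that proof would remove it from all our statements.

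**Techniques.** Our grid extends the multicut example of Saks, Samorodnitsky and Zosin [10], and our chain is essentially the gap example of [6]. Advancing a hidden counter along a path is an idea of Svensson [11], and combining it with a gap example is due to Lee [5]. We add two things. One is a volume bound for grids with arbitrary slacks. The other is a counter whose noise moves every coordinate by at most one, where earlier constructions resample a few coordinates. We analyze this noise with Austin's junta theorem [12].

## 3 The Price of Repair

A *gain profile* is a non-decreasing function $g:\mathbb N_0\to\mathbb N_0$ with $g(0)=0$ and $g(x)\ge x$. Fix integers $T$ and $1\le D_1,\dots,D_k\le T$, and put $S=\sum_iD_i$. The class $\mathcal I(g,\mathbf D,T)$ consists of the instances in which

- every $f_e$ takes positive integer values, with $x\le f_e(x)-w_e\le g(x)$ for $0\le x\le b_e$;
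- pair $i$ has slack at most $D_i$ under $\mathbf x=\mathbf 0$.

Taking $D_i=T$ places no restriction on pair $i$. Define
$$\Gamma=\max_{x\in\{1,2,\dots\}}\ \frac{\min\big\{T,\ \sum_i\min\{g(x),D_i\}\big\}}{x}. \tag{2}$$
The inner sum bounds the total slack that $x$ units on one edge can remove. Thus $\Gamma$ is the largest possible initial value of the gain-to-cost ratio that drives the greedy rule of [1], with the gain capped at $T$.

### 3.1 Repair: An Algorithm Matching the Threshold

PPS-I collects one shortest path per violated pair. It applies increments of best gain-to-cost ratio until those paths reach length $T$, then discards the paths and repeats.

**Proposition 1** (Greedy Repair). *There is an $n$-node instance with one pair, linear weights, $T=5$ and slack $2$ on which $\mathsf{OPT}\le2$ but PPS-I, started from $\mathbf 0$, spends $n-3$.* (Proof in Appendix B.1)

Hence neither guarantee quoted in Section 1 holds for PPS-I as stated. Both arguments in [1] overlook the replacement of old shortest paths by new ones. We use a different algorithm, given in Appendix A.1.

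**Theorem 1** (Repair Ratio). *On $\mathcal I(g,\mathbf D,T)$, in directed or undirected graphs, a polynomial-time algorithm achieves ratio $\min\{2\Gamma,S\}$. If $S\le T$, it achieves ratio $\Gamma$.* (Proof in Appendix B.2)

The algorithm reads only $f_e(0)$ and $f_e(b_e)$ from each weight function. The next result shows that, in the worst case, little is gained by reading more.

### 3.2 Barrier: A Matching Lower Bound

In hardness statements, $g$, $\mathbf D$ and $T$ are constants, and only factors of at least $1$ are meant. Each statement holds both for simple directed graphs and for simple undirected graphs.

**Theorem 2** (Hardness Threshold). *Assume UGC. On $\mathcal I(g,\mathbf D,T)$, even if every edge has $f_e=1+g$ and $b_e=T$, QoSD is NP-hard to approximate within*

*(a) $\Gamma/140$;*

*(b) $(1-\epsilon)\Gamma$, whenever $0<\epsilon<1$ and $T\ge60S/\epsilon^2$.*

(Proof in Appendix B.6)

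The proof has three steps. Lemma 1 gives a constant-size grid in which different pairs, and different units of slack of one pair, must mostly be paid for at different places. Lemma 2 encodes a Unique Games labeling as a hidden clock. Lemma 3 combines the two, so that knowing the clock lets the same edges serve all pairs and all units of slack at once.

**Corollary 1** (Total Slack). *For strictly increasing, positive-integer-valued weight functions, repairing a vector with slacks at most $\mathbf D$ admits an $S$-approximation. Under UGC, for every $\mathbf D$, every $\epsilon>0$ and all sufficiently large $T$, ratio $(1-\epsilon)S$ is NP-hard, even if every edge has $f_e(x)=1+x^2$.* (Proof in Appendix B.7)

For example, suppose a distance estimator with additive error at most an integer $D$ accepts every pair. The slacks are then at most $D$, and the corresponding repair threshold is $kD$.

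### 3.3 Regimes: Power Laws, Deletion and Logarithms

**Corollary 2** (Power Laws). *Assume UGC and $\mathrm P\ne\mathrm{NP}$. Let every edge have $f_e(x)=1+x^q$ for an integer $q\ge1$, and let there be $k\le T$ pairs, each of slack at most $D$, where $1\le D\le T$. The best polynomial-time ratio is*
$$\Theta\big(k^{1/q}\min\{T,kD\}^{1-1/q}\big),$$
*with absolute implied constants.* (Proof in Appendix B.7)

With unrestricted slack, this is $\Theta(k)$ for linear weights and $\Theta(\sqrt{kT})$ for quadratic weights. Slack $\lceil T/k\rceil$ is already as hard as unrestricted slack, up to a constant factor.

**Corollary 3** (Undirected Length-Bounded Cut). *Assume UGC and let $T\ge140$. In an undirected graph with unit lengths, the minimum number of edge deletions that makes the $s$–$t$ distance at least $T$ is NP-hard to approximate within $T/140$.* (Proof in Appendix B.7)

The logarithm is not a gain profile. Its concavity might suggest an easy problem, but its values can differ by very small amounts, and the reduction can exploit this.

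**Theorem 3** (Logarithmic Weights). *Assume UGC and let $T$ be sufficiently large. QoSD with one pair, $f_e(x)=1+\ln(1+x)$ on every edge, and edge-dependent caps $0\le b_e\le T$ is NP-hard to approximate within $T/(25\ln T)$.* (Proof in Appendix B.8)

For a single pair with unrestricted slack, the picture is as follows.

| Weight function | Achievable ratio | Hardness under UGC |
|---|---|---|
| $1+x$ | $1$ [7] | none |
| $1+x^2$ | $O(\sqrt T)$ | $\Omega(\sqrt T)$ |
| $1+\ln(1+x)$, edge-dependent caps | $T$ [3] | $\Omega(T/\log T)$ |
| deletion | $O(T)$ [6] | $\Omega(T)$, now also undirected |

## 4 Conclusion

Under UGC, the single quantity $\Gamma$ governs the approximability of QoSD for integer weights that grow at least linearly. The guarantee sought in [1] can be replaced by one that is independent of $n$ and adapts to the weight function and the slack. On these classes, no polynomial-time method can improve it by more than a constant factor unless $\mathrm P=\mathrm{NP}$.

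## 5 Discussion

**Limitations.** These are worst-case results on graphs much larger than $T$. They do not bear on the measured performance of Hephaestus, and they do not exclude better ratios in terms of $n$ when $T$ grows with $n$. The constant $140$ is not optimized. Theorem 3 leaves a logarithmic gap and relies on edge-dependent caps.

---

## A DETAILS OF THE ALGORITHM AND THE CONSTRUCTIONS

### A.1 The Repair Algorithm

Put $u_e=f_e(b_e)-w_e$. For a vector $v$ and an edge set $A$, write $v(A)=\sum_{e\in A}v_e$. A *raise* is a real vector $\lambda$ with $0\le\lambda\le u$. It *serves* pair $i$ if the $s_i$–$t_i$ distance under $w+\lambda$ is at least $T$.

An integral raise is realized by the budget $x_e=\min\{b_e,\lambda_e\}$. This budget lengthens each edge by at least $\lambda_e$ and costs at most $\|\lambda\|_1$.

**Single-pair subroutine** [7]. For integral $w,u,T$, let $\mathrm{Pair}_i(w,u)$ return an integral raise serving pair $i$ whose norm is minimum among all real raises serving it. It is found by minimizing $\|\lambda\|_1$ subject to
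$$\Pi_{t_i}-\Pi_{s_i}\ge T,\qquad \Pi_{v'}-\Pi_v-\lambda_e\le w_e\ \ \text{for } e=(v,v'),\qquad 0\le\lambda\le u.$$
The matrix is a transposed incidence matrix extended by signed unit rows and columns, so it is totally unimodular. An undirected edge is treated as two opposite arcs. For any $\Pi$, at most one of them needs a positive raise.

**Step 1.** Form the coordinatewise maximum of the raises $\mathrm{Pair}_i(w,u)$.

**Step 2.** For an integer $B$, let $\mathcal P_B$ be the polytope of vectors $z\in[0,1]^E$ and $y^1,\dots,y^k\in[0,T]^E$ that satisfy $T\|z\|_1+\sum_i\|y^i\|_1\le B$ and
$$y^i(\rho\setminus A)+\Delta\, z(\rho\setminus A)\ge\Delta,\qquad \Delta:=T-w(\rho)-u(A), \tag{3}$$
for every $i$, every $s_i$–$t_i$ path $\rho$, and every $A\subseteq\rho$ with $\Delta>0$.

Run the ellipsoid method on $\mathcal P_B$. At a query point satisfying the bounds and the norm constraint, compute
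$$\mu_e=\min\{u_e,\lfloor2Tz_e\rfloor\},\qquad \nu^i_e=\min\{u_e,\lfloor2Tz_e\rfloor+2y^i_e\}.$$

- If every $\nu^i$ serves its pair, *succeed* with the raise $\mu+\max_i\mathrm{Pair}_i(w+\mu,u-\mu)$.
- Otherwise, take an $s_i$–$t_i$ path $\rho$ shorter than $T$ under $w+\nu^i$. Return (3) with $A=\{e\in\rho:\nu^i_e=u_e\}$ as a violated inequality.

By binary search in $[0,T|E|]$, find a successful $B$ such that $B=0$ or $B-1$ is unsuccessful.

**Output.** Realize the raises from the two steps and return the cheaper budget.

### A.2 Templates

A *template* has integer parameters $N\ge1$, $r\ge2$ and $d_1,\dots,d_k\ge1$. It consists of the following.

- A finite set of *sites* $(j,y)$, with layer $j\in\{0,\dots,N\}$ and position $y\in\mathbb Z^k$.
- *Links* $(j,y)\to(j',y')$ between distinct sites, with $j'-j\in\{0,1\}$. The *toll* of a link is $\|y-y'\|_\infty$.
- A nonempty set $F$ of *gates*. A gate has one entry $(j-1,y)$ and some exits $(j,y')$ with $\|y-y'\|_\infty\le1$. Passing from its entry to an exit has toll zero.

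An *$i$-start* is a site $(0,y)$ with $y_i=0$. An *$i$-end* is a site $(N,y)$ with $y_i=r+d_i-1$. A *fast route* is a walk through links and gates from an $i$-start to an $i$-end with total toll below $d_i$, for some $i$. Every fast route uses a gate. The *density* $\beta$ is the least fraction of gates that meets all fast routes.

**Grid.** Let $X=\prod_i\{0,\dots,r+d_i-1\}$, and take all sites in $\{0,\dots,N\}\times X$. The links are all $(j-1,y)\to(j,y)$, and all $(j,y)\to(j,y')$ with $\|y-y'\|_\infty=1$. Each site below layer $N$ is the entry of one gate, which has all permitted exits.

**Chain.** Let $k=1$ and $N=r+d_1-1$. The sites are $(j,j)$ for $0\le j\le N$. Consecutive sites are joined by one link and one gate.

### A.3 Lifts

A *clock system* consists of a finite set $U$ of *points*, a *successor* relation on $U$, and a list of *tests*. Each test is an $m$-tuple of points, called its *ports*.

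Fix a template and real numbers $\omega>0$, $\Lambda\ge3\omega+3$, $\delta\in(0,1]$, $\sigma_i\in((d_i-1)\delta,\,d_i\delta]$ and $T$. Put
$$\sigma=\max_i\sigma_i,\qquad L=\lceil\sigma\rceil,\qquad L_i=T-\sigma_i-L-N\Lambda,$$
and require $L_i\ge\sigma$ for every $i$.

The *lift* of the template by a clock system is a digraph. It has terminals $s_i,t_i$ and a node $(v,p)$ for each site $v$ and point $p$. Its edges are as follows.

1. Each link $v\to v'$ from layer $j$ to layer $j'$ gives, for every $p$, an edge $(v,p)\to(v',p)$ of length $\Lambda(j'-j)+\delta\cdot\text{toll}$.
2. Each gate with entry $v$ and each test $(p_1,\dots,p_m)$ give a *gadget* with new nodes $a_1,\dots,a_m,a,a',a'_1,\dots,a'_m$. For every $l\le m$, every exit $v'$ and every successor $p'$ of $p_l$, the gadget contains the path
$$(v,p_l)\xrightarrow{\ \Lambda-3\omega-2\ }a_l\xrightarrow{\ \omega\ }a\xrightarrow{\ \omega\ }a'\xrightarrow{\ \omega\ }a'_l\xrightarrow{\ 2\ }(v',p').$$
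The labels are lengths, and an edge shared by several such paths is included once.
3. For every $p$, there is an edge $s_i\to(v,p)$ of length $L$ for each $i$-start $v$, and an edge $(v,p)\to t_i$ of length $L_i$ for each $i$-end $v$.

The $2m+1$ edges among the new nodes of a gadget are *soft*. All other edges are *rigid*. We write $M$ for the number of gadgets.

## B THEOREMS AND PROOFS

### B.1 Greedy Repair

*Proof of Proposition 1.* Take an edge $s\to v_0$ with weight $1+x$. For $1\le j\le n-3$, add edges $v_0\to v_j\to t$ with weight $1+2x$. Let $T=b_e=5$. Every $s$–$t$ path has length $3$, and two units on $s\to v_0$ are feasible.

In each round PPS-I holds one path $s,v_0,v_j,t$ of length $3$. One unit on either of its last two edges has gain-to-cost ratio $2$, while every increment on $s\to v_0$ has ratio at most $1$. The chosen unit repairs this path and no other. Hence there are $n-3$ rounds, each of cost one. ∎

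### B.2 Repair Ratio

*Proof of Theorem 1.* Let $\mathbf x^*$ be optimal. Put $\ell_e=f_e(x_e^*)-w_e$ and $\Phi_e=\sum_i\min\{\ell_e,D_i\}$. Since $\ell_e\le g(x_e^*)$,
$$\min\{T,\Phi_e\}\le\Gamma x_e^*\qquad\text{and}\qquad\Phi_e\le Sx_e^*. \tag{4}$$

**Step 1.** The raise $(\min\{\ell_e,D_i\})_e$ serves pair $i$. Indeed, a path either contains an edge raised by $D_i$ or is raised exactly as under $\mathbf x^*$. Thus Step 1 costs at most $\sum_e\Phi_e\le S\cdot\mathsf{OPT}$. If $S\le T$, then $\Phi_e\le T$, and (4) bounds the cost by $\Gamma\cdot\mathsf{OPT}$.

**The polytope is nonempty.** Let $B^*=\sum_e\min\{T,\Phi_e\}$, so that $B^*\le\Gamma\cdot\mathsf{OPT}$. If $\Phi_e>T$, set $z_e=1$ and $y_e^i=0$. Otherwise set $z_e=0$ and $y_e^i=\min\{\ell_e,D_i\}$. The norm constraint holds for every $B\ge B^*$.

Inequality (3) is immediate if $\rho\setminus A$ contains an edge with $z_e=1$. Otherwise,
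$$y^i(\rho\setminus A)\ge\min\{D_i,\ \ell(\rho\setminus A)\}\ge\Delta,$$
because $D_i\ge T-w(\rho)\ge\Delta$ and $\ell(\rho\setminus A)\ge T-w(\rho)-\ell(A)\ge\Delta$.

**The returned inequality is violated.** For the path $\rho$ and set $A$ chosen by the algorithm,
$$0\le\sum_{e\in\rho\setminus A}\big(\lfloor2Tz_e\rfloor+2y_e^i\big)<\Delta.$$
Hence $\Delta>0$ and $y^i(\rho\setminus A)<\Delta/2$. Since $w(\rho)\ge|\rho|$, we also have $2Tz(\rho\setminus A)<\Delta+|\rho|\le T$. Both terms on the left of (3) are therefore below $\Delta/2$.

**Success is cheap.** The vector $\nu^i-\mu$ lies between $0$ and $\min\{u-\mu,2y^i\}$. On success, it serves pair $i$ for the weights $w+\mu$. So the returned raise serves all pairs and has norm at most
$$2T\|z\|_1+2\sum_i\|y^i\|_1\le2B.$$

The inequalities have polynomial encoding length. After polynomially many violated inequalities, the ellipsoid method therefore certifies that $\mathcal P_B$ is empty [14]. Consequently every $B\ge B^*$ succeeds, and the binary search ends with $B\le B^*$. Step 2 costs at most $2\Gamma\cdot\mathsf{OPT}$. ∎

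### B.3 Template Density

**Lemma 1.** *Let $\Phi=\sum_id_i$. The grid has density $\beta\ge\frac{\Phi}{r+\Phi}-\frac\Phi N$. The chain has density $\beta\ge d_1/N$.*

*Proof.* In the chain, any set of fewer than $d_1$ gates can be bypassed with toll below $d_1$.

In the grid, let the gate set $C$ meet all fast routes. Let $\phi_i(j,y)$ be the least toll of a walk avoiding $C$ from an $i$-start to $(j,y)$, truncated at $d_i$. Write $\phi=(\phi_1,\dots,\phi_k)$. The links and gates give three properties.

1. $\phi_i$ is non-increasing in $j$ and $1$-Lipschitz in $y$ for $\|\cdot\|_\infty$.
2. $\phi_i(j,y)=0$ if $y_i=0$, and $\phi_i(j,y)=d_i$ if $y_i=r+d_i-1$.
3. If the gate at $(j-1,y)$ is not in $C$, then $\phi_i(j,y')\le\phi_i(j-1,y)$ whenever $\|y'-y\|_\infty\le1$.

For $j\ge1$, call $(j,y)$ *calm* if the gate at $(j-1,y)$ is not in $C$ and $\phi(j,y)=\phi(j-1,y)$. We show that each layer has at most $r^k$ calm sites.

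Properties 1 and 2 give $y_i-r+1\le\phi_i(j,y)\le y_i$. Hence the map $y\mapsto y-\phi(j,y)$ takes values in $\{0,\dots,r-1\}^k$. It suffices to prove that it is injective on the calm sites of layer $j$.

Suppose that distinct calm sites $(j,y)$ and $(j,y')$ have the same image, and let $\Delta=\|y'-y\|_\infty$. After exchanging them if necessary, some $i$ satisfies
$$\phi_i(j,y')-\phi_i(j,y)=y_i'-y_i=\Delta.$$
Move each coordinate of $y$ that differs from $y'$ one step toward it. This gives $y''\in X$ with $\|y''-y\|_\infty=1$ and $\|y''-y'\|_\infty=\Delta-1$. By Properties 1 and 3 and calmness,
$$\phi_i(j,y')\le\phi_i(j,y'')+\Delta-1\le\phi_i(j-1,y)+\Delta-1=\phi_i(j,y)+\Delta-1,$$
a contradiction.

For fixed $y$, the vector $\phi(j,y)$ changes at most $\Phi$ times as $j$ grows. Counting the sites with $j\ge1$ now gives
$$N|X|\le|C|+Nr^k+\Phi|X|.$$
Divide by $|F|=N|X|$ and use $|X|=\prod_i(r+d_i)\ge r^k(1+\Phi/r)$. ∎

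### B.4 A Hidden Clock

We use two external statements.

**UGC** [9], in the form of [11, Conjecture 2.3]. An instance is a regular bipartite graph with sides $A,B$ and a permutation $\pi_{uv}$ of $[R]$ on each edge, where $u\in A$ and $v\in B$. A labeling satisfies the edge if $\mathrm{lab}(u)=\pi_{uv}(\mathrm{lab}(v))$. The value is the largest satisfiable fraction of edges. For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

**Austin's theorem** [12, Theorem 1.1], for an interval. For all $P,K,\kappa>0$ there is an integer $J\ge1$ with the following property. For every $R$, each function on $[0,P]^R$ that is $K$-Lipschitz for $\|\cdot\|_\infty$ is at $L^1$-distance less than $\kappa$ from its conditional expectation on some set of at most $J$ coordinates. The measure is the uniform probability measure.

**Lemma 2.** *Assume UGC. Fix integers $r,c,K\ge2$ and $\eta\in(0,1)$. For some $m$, it is NP-hard to distinguish the following cases for a clock system with $m$ ports per test.*

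***Yes.*** *There is a map $\theta:U\to\{0,\dots,rc-1\}$ such that, with $\theta^+(p)=(\theta(p)+c+1)\bmod rc$:*

1. *$|\theta(p')-\theta^+(p)|\le1$ whenever $p'$ is a successor of $p$;*
2. *$\theta$ is constant on the ports of all but an $\eta/(2m+1)$ fraction of the tests;*
3. *the value of $\theta$ at the first port of a uniformly random test is uniform.*

***No.*** *For every set containing at least an $\eta$ fraction of the tests, there is a sequence of $K$ points, each a port of some test in the set, in which every point after the first is a successor of the preceding one.*

*Proof.* Put $P=rc$ and $m=\lceil8K^2/\eta^2\rceil$. Take $J$ from Austin's theorem with $\kappa=\eta/4$. Start from a Unique Games instance with
$$\zeta\le\min\Big\{\frac{\eta^2}{8K^2J^2},\ \frac{\eta}{m(2m+1)}\Big\}.$$
For $z\in[0,P)^R$, let $z^+$ result from adding $c+1$ modulo $P$ to each coordinate. Write $(z\circ\pi)_q=z_{\pi(q)}$.

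The points are $U=B\times\{0,\dots,P-1\}^R$. The successors of $(v,\xi)$ are the points $(v,\xi')$ with $\|\xi'-\xi^+\|_\infty\le1$. This distance is not taken modulo $P$.

For every $u\in A$, every $m$-tuple $v_1,\dots,v_m$ of its neighbors and every $\xi$, there is a test with ports $(v_l,\xi\circ\pi_{uv_l})$. The construction has polynomial size.

**Yes case.** Set $\theta(v,\xi)=\xi_{\mathrm{lab}(v)}$. Items 1 and 3 are immediate. If all $m$ edges of a test are satisfied, every port has value $\xi_{\mathrm{lab}(u)}$. The remaining tests form at most an $m\zeta$ fraction, which gives item 2.

**No case.** Suppose that a set $\mathcal S$ of at least an $\eta$ fraction of the tests violates the conclusion. Call the ports of its tests *open*. For an open point $p$, let $\lambda(p)\in\{1,\dots,K-1\}$ be the largest number of points in a successor sequence of open points ending at $p$.

Let $Q(\xi)=\xi+[0,1)^R$. For $v\in B$, define
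$$H_v(z)=\max\Big(\{0\}\cup\big\{\lambda(v,\xi')-K\,\mathrm{dist}_\infty\big(z,Q(\xi'^{+})\big):(v,\xi')\text{ is open}\big\}\Big).$$
This function is $K$-Lipschitz and takes values in $[0,K]$.

Let $(v,\xi)$ be open and $z\in Q(\xi)$. Then $z^+\in Q(\xi^+)$, so $H_v(z^+)\ge\lambda(v,\xi)$. To bound $H_v(z)$, consider the term of an open point $(v,\xi')$.

- If $(v,\xi)$ is a successor of $(v,\xi')$, the term is at most $\lambda(v,\xi')\le\lambda(v,\xi)-1$.
- Otherwise $\|\xi-\xi'^+\|_\infty\ge2$. The distance in the term is then at least $1$, so the term is negative.

Thus $Y_v(z):=H_v(z^+)-H_v(z)$ is at least $1$ whenever $(v,\lfloor z\rfloor)$ is open.

By Austin's theorem, $H_v$ is at $L^1$-distance less than $\eta/4$ from a $[0,K]$-valued function $\tilde H_v$ that depends only on a nonempty set $J_v$ of at most $J$ coordinates. Put $\tilde Y_v(z)=\tilde H_v(z^+)-\tilde H_v(z)$. The map $z\mapsto z^+$ preserves measure and acts coordinatewise. Hence $\tilde Y_v$ depends only on $J_v$, has mean zero, and satisfies $|\tilde Y_v|\le K$ and $\|Y_v-\tilde Y_v\|_1<\eta/2$.

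Let $\chi$ be the probability that $\pi_{uv}(J_v)$ meets $\pi_{uv'}(J_{v'})$, for a random $u$ and independent random neighbors $v,v'$. Label each $v$ uniformly from $J_v$. Independently, let each $u$ choose a random neighbor $v'$ and a uniform label from $\pi_{uv'}(J_{v'})$. This labeling satisfies at least a $\chi/J^2$ fraction of the edges in expectation, so $\chi\le J^2\zeta$.

Sample a uniform test by drawing $u,v_1,\dots,v_m$ and a uniform $z\in[0,P)^R$, and setting $\xi=\lfloor z\rfloor$. If the test belongs to $\mathcal S$, every $Y_{v_l}(z\circ\pi_{uv_l})$ is at least $1$. Therefore
$$\eta\le\mathbb E\Big|\frac1m\sum_lY_{v_l}(z\circ\pi_{uv_l})\Big|<\frac\eta2+\Big(\mathbb E\Big[\Big(\frac1m\sum_l\tilde Y_{v_l}(z\circ\pi_{uv_l})\Big)^2\Big]\Big)^{1/2}.$$
Given $u,v_1,\dots,v_m$, two terms that depend on disjoint coordinates of $z$ are independent and have mean zero. The second moment is thus at most $K^2(1/m+\chi)\le\eta^2/4$. This gives $\eta<\eta$, a contradiction. ∎

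### B.5 Lifting a Template

**Lemma 3.** *Fix a template of density $\beta$ and parameters as in Appendix A.3. In every lift, the $s_i$–$t_i$ distance is at least $T-\sigma_i$, even if directions are ignored. Under UGC, for every $\epsilon'\in(0,1)$, it is NP-hard to distinguish the following cases.*

***Yes.*** *There is a set of at most $(1/r+\epsilon')M$ soft edges such that lengthening each by $\sigma$ makes every $s_i$–$t_i$ distance at least $T$, even if directions are ignored.*

***No.*** *Every set of soft edges that meets all directed $s_i$–$t_i$ paths shorter than $T$, for all $i$, has size at least $(\beta-\epsilon')M$.*

*Proof.* Give a node $(v,p)$ in layer $j$ the *height* $L+j\Lambda$. Give gadget nodes heights so that every gadget edge climbs by exactly its length.

Fix $i$. We bound the $s_i$–$t_i$ distance from below using a potential $\Pi$ whose absolute change across each edge is at most that edge's length. We always set
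$$\Pi(s_i)=0,\qquad \Pi(s_{i'})=L,\qquad \Pi(t_{i'})=L+N\Lambda\qquad(i'\ne i).$$
Taking $\Pi(t_i)=T-\sigma_i$, and $\Pi$ equal to height on non-terminals, proves the first assertion.

For the hardness, apply Lemma 2 with $K=N+1$, $c=\lceil2/\epsilon'\rceil$ and $\eta=\epsilon'2^{-|F|}$.

**Yes case.** In each gadget whose ports have unequal values of $\theta$, select all soft edges. In every other gadget, select $a\to a'$ if $\theta(p_1)+c+1\ge rc$. The number of selected edges is at most
$$\Big(\eta+\frac{c+1}{rc}\Big)M\le\Big(\frac1r+\epsilon'\Big)M.$$

Let $\langle q\rangle=\min\{\sigma_i,\delta\max\{q,0\}\}$, a non-decreasing $\delta$-Lipschitz function of $q$. Set $\Pi(t_i)=T$. On non-terminals let $\Pi$ be the height plus an excess $\psi\in[0,\sigma_i]$, defined as follows. For a site $v$ at position $y$, put
$$\psi(v,p)=\big\langle y_i-\lfloor\theta(p)/c\rfloor\big\rangle.$$
In a gadget with entry $v$ at position $y$, put
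$$\psi(a_l)=\psi(v,p_l),\qquad \psi(a_l')=\big\langle y_i+1-\lfloor(\theta^+(p_l)-1)/c\rfloor\big\rangle,\qquad\psi(a)=\psi(a_1),\qquad\psi(a')=\psi(a_1').$$
We check every type of edge.

- *Links.* The excess changes by at most $\delta$ times the toll.
- *Edges $(v,p_l)\to a_l$.* The excess is unchanged.
- *Selected soft edges.* The potential changes by at most $\omega+\sigma$, which is the new length.
- *Unselected edges $a_l\to a$ and $a'\to a'_l$.* All ports have the same value of $\theta$, so the excess is unchanged.
- *Unselected edges $a\to a'$.* Here $\theta^+(p_1)-1=\theta(p_1)+c$, so $\psi(a')=\psi(a)$.
- *Edges $a'_l\to(v',p')$.* By item 1 of Lemma 2 and $c\ge2$, the difference $\lfloor\theta(p')/c\rfloor-\lfloor(\theta^+(p_l)-1)/c\rfloor$ is $0$ or $1$. Coordinate $i$ of the position of $v'$ lies in $[y_i-1,y_i+1]$. So the excess changes by an amount in $[-3\delta,0]$, and the potential by an amount in $[-1,2]$. The length is $2$.
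- *Edges at $s_i$ and $t_i$.* The excess is $0$ at $i$-starts. It is $\sigma_i$ at $i$-ends, because $\lfloor\theta/c\rfloor\le r-1$ and $\delta d_i\ge\sigma_i$. The changes are exactly $L$ and $L_i$.
- *Edges at other terminals.* The change is at most $\sigma$, and these edges have length at least $\sigma$.

Hence the $s_i$–$t_i$ distance is at least $T$. The selected set does not depend on $i$.

**No case.** Let $C$ be a set of soft edges meeting all the short directed paths. For a test $\tau$, let $C_\tau\subseteq F$ consist of the gates whose gadget for $\tau$ contains an edge of $C$.

Suppose that a gate set $C'$ misses a fast route for some pair $i$, and that at least an $\eta$ fraction of the tests have $C_\tau=C'$. Lemma 2 gives a successor sequence $p^1,\dots,p^{N+1}$ of ports of these tests.

Follow the fast route in the lift, starting from $s_i$ with the point $p^1$. Along a link, keep the current point. At the $q$-th gate, use the gadget of a test with $C_\tau=C'$ that has $p^q$ as a port, and leave with the point $p^{q+1}$. The route has at most $N$ gates, so this is always possible. The resulting $s_i$–$t_i$ walk avoids $C$ and has length at most
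$$L+N\Lambda+\delta(d_i-1)+L_i=T-\sigma_i+\delta(d_i-1)<T,$$
a contradiction.

There are at most $2^{|F|}$ choices of $C'$. So for all but an $\epsilon'$ fraction of the tests, $C_\tau$ meets every fast route and has size at least $\beta|F|$. Thus $|C|\ge(1-\epsilon')\beta M\ge(\beta-\epsilon')M$. ∎

### B.6 Hardness Threshold

*Proof of Theorem 2.* The numerator of (2) is constant for $x\ge T$, so the maximum is attained at some $x^\circ\le T$. Put $\Phi_0=\sum_i\min\{g(x^\circ),D_i\}$.

Let $q\ge1$ and $1\le\Phi\le\Phi_0$ be integers with
$$q\Phi\ge2\qquad\text{and}\qquad T\ge\big(6(q+1)^2+3\big)\Phi. \tag{5}$$
Choose integers $0\le d_i\le\min\{g(x^\circ),D_i\}$ with sum $\Phi$. A pair with $d_i=0$ receives a private path of $T$ edges and plays no further role. For the other pairs, take the grid with $r=q\Phi$ and $N=(q+1)^2\Phi$. Lemma 1 gives
$$r\beta\ge\Big(\frac q{q+1}\Big)^2\Phi. \tag{6}$$
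Lift it with $\omega=\delta=1$, $\Lambda=6$ and $\sigma_i=d_i$. Condition (5) ensures $L_i\ge\sigma$.

**The QoSD instance.** Keep one copy of the terminals, the new gadget nodes and the soft edges. Make $M$ copies of the nodes $(v,p)$ and of the rigid edges, each of which has such a node as an endpoint. Subdivide every rigid edge into unit edges. Give every edge the function $1+g$ and the cap $T$. For the undirected version, forget directions and merge opposite unit edges. The resulting graph is simple.

Each path between terminals projects to a walk of the same length in the lift. By Lemma 3, pair $i$ has slack at most $d_i\le D_i$. Hence the instance lies in $\mathcal I(g,\mathbf D,T)$.

In the Yes case, spend $x^\circ$ on each selected edge. Since $g(x^\circ)\ge\sigma$, we get $\mathsf{OPT}\le x^\circ(1/r+\epsilon')M$.

In the No case, a feasible budget of norm below $M$ leaves one copy of the rigid edges untouched. The soft edges receiving positive budget must then meet every short directed path of the lift. Hence $\mathsf{OPT}\ge(\beta-\epsilon')M$.

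Since $\epsilon'$ is arbitrary, (6) shows that every factor strictly below $(q/(q+1))^2\,\Phi/x^\circ$ is NP-hard.

**Part (a).** We may assume $\Gamma\ge140$, so $\Phi_0,T\ge140$. Take $q=1$ and $\Phi=\min\{\Phi_0,\lfloor T/27\rfloor\}\ge5$. Then (5) holds and $\Phi\ge\min\{\Phi_0,T\}/33$. The gap $\Phi/(4x^\circ)$ is at least $\Gamma/132>\Gamma/140$.

**Part (b).** Take $q+1=\lceil2/\epsilon\rceil$ and $\Phi=\Phi_0\le S$. Then $q\ge2$ and $q+1\le3/\epsilon$, so (5) holds. Also $\Gamma=\Phi_0/x^\circ$, and $(q/(q+1))^2\ge(1-\epsilon/2)^2>1-\epsilon$. ∎

### B.7 Consequences

*Proof of Corollary 1.* The functions $f_e(x_e^0+\cdot)$ are integer-valued and gain at least one per unit. Theorem 1, with any sufficiently large gain profile, gives ratio $S$.

For hardness, let $D=\max_iD_i$, and choose $q\ge2$ with $(q/(q+1))^2>1-\epsilon$. Repeat the construction of Appendix B.6 with $d_i=D_i$, $\omega=1+D^2$ and $\Lambda=3\omega+3$. This is allowed for every $T\ge(\Lambda(q+1)^2+3)S$.

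Give every edge the function $1+x^2$. Set $x^0_e=D$ on soft edges and $x^0_e=0$ elsewhere, so that soft edges have length $\omega$. One further unit on a soft edge adds $2D+1\ge\sigma$. The optimal repair therefore costs at most $(1/r+\epsilon')M$ in the Yes case and at least $(\beta-\epsilon')M$ in the No case. Apply (6) with $\Phi=S$. ∎

*Proof of Corollary 2.* Put $T'=\min\{T,kD\}\ge k$ and $x_0=(T'/k)^{1/q}\ge1$. Then $\Gamma=\max_x\min\{T',kx^q\}/x$. This is at most $T'/x_0$, and the choice $x=\lceil x_0\rceil$ shows that it is at least $T'/(2x_0)$. Apply Theorems 1 and 2(a). ∎

*Proof of Corollary 3.* Take $k=1$, $D_1=T$ and $g(x)=Tx$, so that $\Gamma=T$. An edge with positive budget lies on no path shorter than $T$. Thus a minimum budget is exactly a minimum deletion set. Apply Theorem 2(a). ∎

### B.8 Logarithmic Weights

*Proof of Theorem 3.* Put
$$N=\Big\lfloor\frac T{2\ln T}\Big\rfloor,\qquad\omega=2,\qquad\Lambda=9+\ln N,\qquad\delta=\ln\Big(1+\frac1N\Big).$$
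Modulo $1$, the numbers $\ln1,\ln2,\ln4$ leave gaps shorter than $0.39$, while the interval $[0.3,\ln2]$ is longer than $0.39$. Also $T-N\Lambda\to\infty$. So for large $T$ there are an integer $q_0\ge1$ and $j_0\in\{1,2,4\}$ with
$$\sigma:=T-1-N\Lambda-(q_0+\ln j_0)\in[0.3,\ln2].$$

Take the chain with $d_1=\lceil\sigma/\delta\rceil$ and $r=N+1-d_1$. Since $N\le1/\delta\le N+1$, we have $0.3N\le d_1\le0.7N$ for large $T$. By Lemma 1,
$$r\beta\ge0.09N>\frac T{25\ln T}.$$

Lift the chain with $\sigma_1=\sigma$. Then $L=1$ and $L_1=q_0+\ln j_0\ge\sigma$. The rigid lengths are
$$1,\qquad2,\qquad1+\ln N,\qquad9+\ln(N+1),\qquad q_0+\ln j_0.$$
Each has the form $q+\ln j$ with integers $q\ge1$ and $1\le j\le N+1$.

Give all edges of the QoSD instance the function $1+\ln(1+x)$, and build it as follows.

- Replace a rigid edge of length $q+\ln j$ by a path of $q$ edges, one with cap $j-1$ and the others with cap $0$. Its length is at most $q+\ln j$, with equality at full budget. Let $B_0$ be the sum of all these caps.
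- Replace each soft edge by $W=\lceil(B_0+1)/\epsilon'\rceil$ internally disjoint paths of two edges, with caps $1$ and $0$.

The instance has polynomial size. It is feasible because, at full budget, an $s_1$–$t_1$ path using a soft edge gains $\ln2\ge\sigma$ over the bound $T-\sigma$ of Lemma 3. A path using no soft edge can change layers only through links. It must cross $N$ of them, and so gains $N\delta\ge\sigma$.

In the Yes case, fill all caps on the rigid paths. Also spend one unit on each of the $W$ paths of every selected soft edge. This is feasible and costs at most
$$B_0+W(1/r+\epsilon')M\le W(1/r+2\epsilon')M.$$

In the No case, take any feasible budget. No rigid path is longer than its edge in the lift. Hence the soft edges whose $W$ paths all receive budget meet every short directed path of the lift. The cost is at least $W(\beta-\epsilon')M$.

The ratio of these two bounds tends to $r\beta$ as $\epsilon'\to0$, which proves the theorem. ∎
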